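# Diminishing Returns in Kidney Exchange with Immunosuppressants

Claude

*Autonomous unpublished manuscript*

## Abstract

Immunosuppressants let a kidney exchange use transplants that would otherwise be rejected, and their supply is limited. We ask when additional suppressants have diminishing returns. For exchanges with no cap on the length of cycles and chains, we give an exact answer. Let $\tau$ be the tropical rank of the matrix of gains from suppressed transplants. Returns always diminish when suppressants are counted in batches of size at most $\tau$, whatever the compatible transplants and their weights. For every matrix, no smaller batch size works for all markets that contain it. The batch size is one in the Silver Bullet model with uniform gains. It is four if transplants are counted and suppressants overcome everything except blood type.

We also give a deterministic algorithm that finds an optimal allocation for any budget in time $n^{O(\tau)}$ times a polynomial, with weights in binary. On hereditary classes of half-compatibility patterns with unbounded rank, the weighted problem is as hard as in general. Finally, if cycles are capped at length three, no constant batch size works even in the Silver Bullet model.

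## Introduction

A kidney exchange lets recipients with incompatible donors trade those donors. Immunosuppressants (suppressants, for short) enlarge the set of possible trades, since a treated recipient can also accept certain *half-compatible* kidneys. Aziz, Cseh, Dickerson, and McElfresh (2021) model this as a perfect matching problem with a budget $h$ on the number of suppressants. They solve it in the *Silver Bullet model*, where a treated recipient can accept any kidney.

A programme also has to choose $h$. It then needs to understand the *return curve* $f(h)$, the best outcome achievable with $h$ suppressants. Aziz et al. observe diminishing marginal returns in their simulations. Yet in their introductory example, one suppressant yields no transplant and two yield three. So the fact that the next dose is useless does not show that the current budget is large enough.

In this paper, we ask how many doses ahead a planner has to look, and which property of the drug determines this number. For exchanges of unrestricted length, the answer is the tropical rank $\tau$ of the matrix of gains from suppressed transplants. Concretely, $\tau$ is the largest number of suppressed transplants that form the unique best way to match their own donors and recipients under suppression.

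**Contributions.** All our positive results concern exchanges without length caps.

Our main result is that $f$ has diminishing returns in batches of size $\tau$ (Theorem 1). This is best possible for every individual matrix, if participants without half-compatibilities may be added (Theorem 2). In particular, a matrix guarantees a concave return curve exactly when its tropical rank is at most one. We bound $\tau$ in several natural models of suppression.

We then turn to a fixed budget $h$ that is binding. In polynomial time, whatever $\tau$ is, we find a price for suppressants and an allocation that is optimal at that price, respects the budget, and leaves fewer than $\tau$ doses unused (Theorem 3). We compute an exactly optimal allocation in polynomial time for each fixed $\tau$ (Theorem 4). This also solves maximum-weight exact matching in bipartite graphs whose red weight matrix has bounded tropical rank, with arbitrary blue edges. For hereditary classes of patterns, going beyond bounded rank would solve the general weighted problem (Theorem 5).

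Lastly, we show that Theorem 1 has no analogue when cycles have length at most three (Theorem 6).

## Related Work

Heo, Hong, and Chun (2021) study mechanisms for the Silver Bullet model, and Andersson and Kratz (2020) study pairwise exchange with half-compatibility. Aziz et al. (2021) enforce the budget in the Silver Bullet model by routing all half-compatible transplants through one gadget. When those transplants have a common weight, this is a flow problem, and concavity of $f$ follows from standard flow theory. That setting has $\tau=1$. Delorme, Liu, and Manlove (2025) develop integer programs for the budgeted problem. We know of no earlier characterization of when returns diminish.

Prescribing the number of red edges in a perfect matching is the Exact Matching problem of Papadimitriou and Yannakakis (1982). It has a randomized polynomial-time algorithm, also for polynomially bounded weights (Mulmuley, Vazirani, and Vazirani 1987). A preprint of Du (2026) announces a deterministic algorithm for unweighted bipartite graphs. For weights in binary, we are not aware of any polynomial-time algorithm; see the discussion by Armbruster et al. (2025). The latter work is the closest to ours in spirit. It proves ordinary diminishing returns when both red and blue costs have a particular product form. We assume nothing about the blue edges.

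We borrow several ideas. Bracketing a budget between two Lagrangian optima is standard (Berger et al. 2011; Armbruster et al. 2025). El Maalouly and Steiner (2022) shortcut alternating cycles to control the number of red edges in unweighted graphs of bounded independence number. Guessing how often each of a few types is used, and then solving a matching or transportation problem, appears in the work of Barvinok et al. (2003) and of El Maalouly and Lakis (2025). In our setting no types are given, and they must be recovered from the unknown optimum.

Tropical rank is due to Develin, Santos, and Sturmfels (2005). When all finite entries are equal, it is the size of a largest uniquely restricted matching (Golumbic, Hirst, and Lewenstein 2001).

## Model and Concepts

We use the bipartite model of Aziz et al. (2021). A *market* has a set $R$ of recipients and a set $D$ of donors. Unpaired participants receive dummy partners, so $|R|=|D|=n$. There are two classes of edges, both with rational weights.

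- **Free edges** need no suppressant. They are the compatible edges, the edges at dummy recipients, and the *private* edges. A private edge joins the two members of a pair and means that the pair stays out of the exchange. The private edges form a perfect matching.
- **Suppressed edges** are given by a matrix $W\in(\mathbb Q\cup\{-\infty\})^{R\times D}$. Each finite entry gives an edge $rd$ of weight $W(r,d)$. Such an edge may be parallel to a free edge.

An *allocation* is a perfect matching $M$. We write $w(M)$ for its weight and $s(M)$ for its number of suppressed edges. For integers $h\ge 0$, the *return curve* is
$$f(h)=\max\{w(M): s(M)\le h\}.$$
We say that *transplants are counted* if compatible and suppressed edges have weight $1$ and all other edges have weight $0$.

In applications, $W$ is $-\infty$ at incompatible pairs and at dummy vertices. At a compatible pair we may choose either $-\infty$ or any number up to the weight of the compatible edge. This choice does not affect $f$, and one should make it so as to keep the following parameter small.

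A square submatrix of $W$ is *nonsingular* if its best assignment has finite weight and is unique. The *tropical rank* $\tau$ of $W$ is the largest order of a nonsingular submatrix. We assume $\tau\ge1$, as otherwise $f$ is constant.

We say that $f$ has **diminishing returns in batches of size $k$** if, for all integers $0\le a<c$,
$$\max_{1\le i\le k}\frac{f(a+i)-f(a)}{i}\;\ge\;\min_{1\le j\le \min(k,c)}\frac{f(c)-f(c-j)}{j}.\tag{1}$$
In words, some batch added to the smaller budget earns at least as much per dose as some final batch of the larger budget. For $k=1$ this is concavity, and the condition weakens as $k$ grows.

If $m\ge2$ and
$$f(i)-f(0)<\tfrac{i}{m}\bigl(f(m)-f(0)\bigr)\quad\text{for all }0<i<m,\tag{2}$$
then (1) fails for $k=m-1$, with $a=0$ and $c=m$.

**Example 1.** Suppose that transplants are counted and that a suppressant enables exactly the transplants allowed by blood type. Write each pair as (recipient's type, donor's type). Take twelve pairs whose only compatible transplants are the arrows in these four paths:

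- $(O,O)\to(O,O)\to(O,A)\to(A,A)$
- $(A,A)\to(A,B)\to(B,B)$
- $(B,B)\to(B,B)\to(B,AB)\to(AB,AB)$
- $(AB,O)$

Clearly $f(0)=0$. Four suppressants join the paths into one cycle, so $f(4)=12$.

Put $\phi(O)=2$, $\phi(A)=\phi(B)=1$, and $\phi(AB)=0$. A subpath whose first recipient has type $x$ and whose last donor has type $z$ has at most $3+\phi(x)-\phi(z)$ pairs. Equality holds only for the four full paths. An allocation $M$ consists of $s(M)$ subpaths joined by suppressed transplants. In each such transplant the donor's $\phi$ is at least the recipient's, with equality only for equal types.

Summing gives $w(M)\le 3s(M)$, with equality only if $M$ makes no transplant or is the full cycle. Hence $f(i)<3i$ for $i=1,2,3$, and (2) holds with $m=4$.

## The Return Curve

### An Exchange Property

**Lemma 1.** *Let $M,M'$ be allocations with $s(M)<s(M')$. There are nonempty lists of allocations $A_1,\dots,A_p$ and $B_1,\dots,B_q$ such that the numbers $\alpha_i=s(A_i)-s(M)$ and $\beta_j=s(M')-s(B_j)$ lie in $\{1,\dots,\tau\}$ and*
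$$\sum_i\alpha_i=\sum_j\beta_j,\qquad \sum_i\bigl(w(A_i)-w(M)\bigr)\ge\sum_j\bigl(w(M')-w(B_j)\bigr).$$
*Each $A_i$ arises from $M$ by switching along a cycle of $M\triangle M'$, or along a subpath of such a cycle closed by one suppressed edge.*

*Proof.* Give a suppressed edge *count* $-1$ if it is in $M$ and $+1$ otherwise. Free edges have count $0$. The *gain* of an edge is minus its weight if it is in $M$, and its weight otherwise. Switching $M$ along an alternating cycle changes $s$ by the total count and $w$ by the total gain.

Orient $M'\setminus M$ from donors to recipients and $M\setminus M'$ the other way. Then $M\triangle M'$ consists of disjoint directed cycles, and one of them, $Z$, has count $z\ge1$. If $z\le\tau$, take $A_1=M\triangle Z$ and $B_1=M'\triangle Z$.

Now suppose $z>\tau$, and walk once around $Z$ from any vertex. For $i=0,\dots,\tau$, let $d_i\to r_i$ be the edge at which the running count first reaches $i+1$. These are distinct suppressed edges of $M'$, and they are met in this order. On arrival at $d_i$, the running count is $i$. Let $\gamma_i$ be the running gain at that point.

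The submatrix on these $\tau+1$ recipients and donors is not nonsingular. So some permutation $\pi\ne\mathrm{id}$ satisfies
$$\sum_i W(r_{\pi(i)},d_i)\ge\sum_iW(r_i,d_i).\tag{3}$$
In particular, all entries on the left are finite.

Fix $i$ with $j=\pi(i)\ne i$, and set
$$g_i=\gamma_i-\gamma_j+W(r_j,d_i)-W(r_j,d_j).$$
The directed subpath of $Z$ from $r_j$ to $d_i$ begins and ends with edges of $M$. Its count is $i-j-1$ if $j<i$, and $z+i-j-1$ if $j>i$. Both are nonnegative, so the subpath is not the suppressed edge $r_jd_i$ itself. Adding that edge therefore closes an $M$-alternating cycle $Z_i$.

- If $j<i$, then $Z_i$ has count $i-j$ and gain $g_i$. Put $A=M\triangle Z_i$ on the first list. It satisfies $s(A)-s(M)=i-j$ and $w(A)-w(M)=g_i$.
- If $j>i$, then the count and gain of $Z_i$ are those of $Z$ plus $i-j$ and $g_i$, respectively. The allocation $M'\triangle Z$ agrees with $M$ on the vertices of $Z$, so $B=(M'\triangle Z)\triangle Z_i$ is an allocation. Put it on the second list. It satisfies $s(B)-s(M')=i-j$ and $w(B)-w(M')=g_i$.

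Both cases occur because $\pi\neq\mathrm{id}$. Over the indices moved by $\pi$, the numbers $i-\pi(i)$ sum to zero, which gives the equation in the lemma. In $\sum g_i$ the terms $\gamma$ cancel, so $\sum g_i\ge0$ by (3). This gives the inequality. ∎

**Theorem 1.** *In every market without length caps, $f$ has diminishing returns in batches of size $\tau$.*

*Proof.* Let $\rho$ and $\rho'$ be the left and right sides of (1) for $k=\tau$. Let $M$ and $M'$ be optimal for the budgets $a$ and $c$. If $s(M')\le a$, then $f(c)=f(c-1)$, and so $\rho'\le0\le\rho$.

Otherwise Lemma 1 applies. Since $s(A_i)\le a+\alpha_i$ and $0\le s(B_j)\le c-\beta_j$, we have
$$w(A_i)-w(M)\le f(a+\alpha_i)-f(a)\le\rho\,\alpha_i,$$
$$w(M')-w(B_j)\ge f(c)-f(c-\beta_j)\ge\rho'\beta_j.$$
Summing gives $\rho\sum\alpha_i\ge\rho'\sum\beta_j$. The two sums are equal and positive, so $\rho\ge\rho'$. ∎

A planner who pays $\lambda$ per dose thus needs to look only $\tau$ doses in each direction.

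**Corollary 1.** *If $h$ maximizes $f(x)-\lambda x$ among budgets $x$ with $|x-h|\le\tau$, then it does so among all budgets.*

*Proof.* Suppose a larger budget is strictly better, and let $c$ be the smallest such budget. Then $c>h+\tau$. In (1) with $a=h$, the left side is at most $\lambda$ and the right side exceeds $\lambda$, a contradiction.

Suppose a smaller budget is strictly better, and let $a<h-\tau$ be the largest one. In (1) with $c=h$, the left side is below $\lambda$ and the right side is at least $\lambda$, again a contradiction. ∎

### Tightness for Every Matrix

**Theorem 2.** *Let $W$ be any matrix of tropical rank $\tau\ge2$. There is a market whose matrix is $W$, padded with rows and columns of $-\infty$, in which $f$ does not have diminishing returns in batches of size $\tau-1$. If all finite entries of $W$ equal $1$, there is such a market in which transplants are counted.*

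*Proof.* Take a nonsingular submatrix on $r_1,\dots,r_\tau$ and $d_1,\dots,d_\tau$ whose best assignment is the diagonal. Strict complementary slackness for the assignment problem gives rationals $u_i,v_j$ with
$$u_i+v_j\ge W(r_i,d_j),\quad\text{with equality exactly when } i=j.$$
If all finite entries equal $1$, then uniqueness of the assignment means that the finite off-diagonal entries form an acyclic digraph. We can then order the indices so that $W(r_i,d_j)=-\infty$ for $i<j$, and take the integers $u_i=1+i$ and $v_j=-j$.

Read indices modulo $\tau$. Choose an integer $\lambda>0$ such that $\ell_i=\lambda-u_i-v_{i+1}\ge1$ for all $i$. Build a path $P_i$ of pairs, joined by compatible transplants of total weight $\ell_i$. Its first recipient is $r_i$, its last donor is $d_{i+1}$, and all its other participants are new. In general one transplant suffices. In the counting case we use $\ell_i$ transplants of weight $1$.

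Pair every remaining row or column of $W$ with a new partner who has only a private edge, so that this pair cannot trade. All private edges have weight $0$.

An allocation $M$ uses each $P_i$ entirely or not at all. Let $I$ index the paths it uses. Its suppressed edges match $\{r_i:i\in I\}$ to $\{d_{i+1}:i\in I\}$. Hence $s(M)=|I|$ and
$$w(M)=\lambda|I|-\sum_{\text{suppressed }r_id_j\in M}\bigl(u_i+v_j-W(r_i,d_j)\bigr)\le\lambda |I|.$$
Equality requires that only diagonal entries are used. This forces $I=I+1$, so $I$ is empty or everything, and equality is attained in both cases. Thus $f(0)=0$, $f(\tau)=\lambda\tau$, and $f(i)<\lambda i$ for $0<i<\tau$. This is (2) with $m=\tau$. ∎

### Models of Suppression

Call $W$ *additive* if its finite entries have the form $u(r)+v(d)$. This covers a common weight for all suppressed transplants, as well as individual side-effect costs and donor qualities. Rows and columns consisting only of $-\infty$ do not affect $\tau$, and we ignore them below.

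**Proposition 1.** *The following bounds hold.*

| | Assumption on $W$ | Bound on $\tau$ |
|---|---|---|
| 1 | Additive and everywhere finite (Silver Bullet) | $1$ |
| 2 | Additive and finite exactly where blood types allow | $4$ |
| 3 | Additive, with at most $k$ entries $-\infty$ per recipient | $k+1$ |
| 4 | Additive; each donor has at most $a$ antigens, each recipient has at most $b$ antigens against which suppression fails, and $W$ is finite exactly when these sets are disjoint | $\binom{a+b}{a}$ |
| 5 | Additive; each entry allowed by blood type is finite independently with probability $p>0$, and all others are $-\infty$ | $4\lceil 6p^{-1}\ln n\rceil$, with probability at least $1-1/n$ |
| 6 | Entrywise maximum of $k$ matrices of tropical rank $1$ (a choice of $k$ drugs) | $k$ |

*Proof.* In an additive matrix, all finite assignments of a square submatrix have equal weight. So a nonsingular submatrix can be ordered with a finite diagonal and $-\infty$ above it. This gives 1 and 3. Its donors have distinct patterns of finite entries, which gives 2.

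Item 4 follows from the skew Bollobás theorem (Frankl 1982). It states that if $|X_i|\le a$, $|Y_i|\le b$, and $X_i\cap Y_i=\emptyset$ for $i=1,\dots,m$, and $Y_i\cap X_j\ne\emptyset$ whenever $i<j$, then $m\le\binom{a+b}{a}$.

For 5, put $k=\lceil6p^{-1}\ln n\rceil+1$. If $\tau>4(k-1)$, then $k$ diagonal entries of a triangular submatrix have recipients of one blood type. They span a triangular block all of whose positions are allowed by blood type. Such a block exists with probability at most $n^{2k}e^{-pk(k-1)/2}\le n^{-k}$.

For 6, take a nonsingular submatrix whose best assignment is the diagonal. Assign each diagonal entry to one of the $k$ matrices that attains it. The entries assigned to one matrix span a nonsingular submatrix of that matrix, so there is at most one of them. ∎

By Example 1, the constant four in item 2 cannot be lowered, even when transplants are counted and every participant has a blood type.

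## Fixed Upper Bound on the Number of Suppressants

An allocation is *$\lambda$-optimal* if it maximizes $w-\lambda s$. One assignment problem finds such an allocation. A budget $h$ is *binding* if every maximum-weight allocation uses more than $h$ suppressants. If it is not binding, a maximum-weight allocation with the fewest suppressants is optimal for it.

**Theorem 3.** *Given a market without length caps and a binding budget $h\ge 1$, one can find a price $\lambda>0$ and $\lambda$-optimal allocations $M,M'$ with*
$$s(M)\le h<s(M')\le s(M)+\tau.$$
*The running time is bounded by a polynomial that does not depend on $\tau$. Moreover,*
$$w(M)-f(0)\ge\Bigl(1-\frac{\tau-1}{h}\Bigr)\bigl(f(h)-f(0)\bigr).$$

*Proof.* We maintain allocations $M,M'$ with $s(M)\le h<s(M')$ that are optimal at some prices $\mu,\mu'\ge0$. Initially $M$ is optimal for budget $0$, and hence for a large price, and $M'$ is $0$-optimal. In each round, put
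$$\lambda=\frac{w(M')-w(M)}{s(M')-s(M)}.$$
Then $\mu'\le\lambda\le\mu$. Consequently, an allocation $X$ with $s(X)\le s(M)$ or $s(X)\ge s(M')$ is no better than $M$ and $M'$ at price $\lambda$.

The candidates in this round are one $\lambda$-optimal allocation and the $O(n^2)$ allocations of the form described at the end of Lemma 1. If some candidate $X$ is $\lambda$-optimal and satisfies $s(M)<s(X)<s(M')$, replace $M$ or $M'$ by $X$ so as to keep the invariant. This happens at most $n$ times.

When no such candidate exists, $M$ and $M'$ are $\lambda$-optimal. Also $\lambda>0$, because the budget is binding. Writing $w_\lambda=w-\lambda s$, Lemma 1 gives
$$\sum_i\bigl(w_\lambda(A_i)-w_\lambda(M)\bigr)+\sum_j\bigl(w_\lambda(B_j)-w_\lambda(M')\bigr)\ge0.$$
No term is positive, so $A_1$ is $\lambda$-optimal. It was a candidate and was not accepted. Hence $s(M')\le s(A_1)\le s(M)+\tau$.

For the last statement, let $G=w(M)-f(0)$. Since $M$ is $\lambda$-optimal, we have $G\ge\lambda s(M)$ and $f(h)-f(0)\le G+\lambda(h-s(M))$. Together these give $s(M)(f(h)-f(0))\le hG$. Finally, $s(M)\ge h-\tau+1$. ∎

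In the market of Theorem 2, no price supports an allocation that uses between $1$ and $\tau-1$ suppressants. Prices alone therefore cannot solve the following problem.

> **Weighted Exact KEI**
>
> Input: A market with weights in binary, and an integer $h$.
>
> Task: Find an allocation of maximum weight among those with $s(M)=h$, or report that none exists.

**Theorem 4.** *Weighted Exact KEI without length caps can be solved deterministically in time $n^{O(\tau)}$ times a polynomial in the input size. The same holds for computing $f(h)$ and an allocation attaining it.*

We first describe the suppressed part of an optimal allocation. For an edge set $N$, let $V(N)$ be its set of endpoints. Suppose $N$ is a best assignment in $W$ on $V(N)$. By duality, there is $y:V(N)\to\mathbb Q$ with $y(r)+y(d)\ge W(r,d)$ throughout $V(N)$ and with equality on $N$. Call a suppressed edge within $V(N)$ *tight* if equality holds for it.

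**Lemma 2.** *There is a partition $N=N_0\cup N_1\cup\dots\cup N_m$ with $m\le\tau$ and $|N_0|\le3\tau$, and there are nonempty sets $Q_t\subseteq N_t$ for $t\geq 1$ with $\sum_t|Q_t|\le3\tau$, such that for every $t\ge1$:*

*(a) the tight edges within $V(Q_t)$ form a connected graph on $V(Q_t)$;*

*(b) every vertex of $V(N_t)$ has a tight edge to $V(Q_t)$;*

*(c) after any $j\le2$ recipients and $j$ donors are removed from $V(N_t)$, the rest has a perfect matching of tight edges.*

*Proof.* Define a digraph $\Gamma$ whose nodes are the edges of $N$. For $e\ne e'$, draw an arc $e\to e'$ if the donor of $e$ has a tight edge to the recipient of $e'$.

Any node set $F$ that induces an acyclic subdigraph has $|F|\le\tau$. Indeed, a second best assignment on $V(F)$ would use only tight edges and would give a directed cycle in $F$. Hence the submatrix on $V(F)$ is nonsingular. By picking one node per component, we also see that every induced subdigraph of $\Gamma$ has at most $\tau$ strong components.

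As long as some strong component with at least three nodes has a node whose removal destroys its strong connectivity, remove that node. Each removal increases the number of strong components, so there are at most $\tau$ removals. Let $N_0$ consist of the removed nodes and the final components with at most two nodes. Then $|N_0|\le3\tau$. Let $N_1,\dots,N_m$ be the other final components.

For (b), choose an inclusion-maximal acyclic set $F_t\subseteq N_t$. Every other node of $N_t$ closes a directed cycle with $F_t$, so it has an in-neighbour and an out-neighbour in $F_t$. Hence every vertex of $V(N_t)$ has a tight edge to $V(F_t)$. The sets $F_t$ lie in different strong components, so their union is acyclic and $\sum_t|F_t|\le\tau$.

For (a), note that $F_t$ dominates the connected undirected graph underlying $\Gamma[N_t]$. If a dominating set of a connected graph induces several components, two of them are at distance at most three, and two extra nodes suffice to merge them. So $F_t$ extends to a connected set $Q_t$ with $|Q_t|\le3|F_t|$.

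For (c), let $S$ and $T$ be the nodes of $N_t$ that lose their recipient and their donor, respectively. Removing fewer than $j$ nodes leaves $\Gamma[N_t]$ strongly connected and leaves a node in each of $S$ and $T$. By Menger's theorem there are $j$ disjoint paths from $S$ to $T$, possibly of length zero. Along each path, match the donor of each node to the recipient of the next. Keep the edges of $N_t$ that lie on no path. ∎

*Proof of Theorem 4.* First compute $\tau$ by testing submatrices of order $1,2,\dots$ until none is nonsingular. This is valid because a nonsingular matrix contains nonsingular submatrices of all smaller orders.

Let $U(M)$ be the set of vertices covered by the suppressed edges of $M$. Scale the weights to integers, number the vertices $1,\dots,2n$, and add $2^{-r}+2^{-d}$ to each $W(r,d)$. This preserves $\tau$, and an optimum for the new weights is an optimum for the old ones. The fractional part of $w(M)$ now determines $U(M)$.

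The algorithm tries every *guess* consisting of:

- a matching $N_0$ of at most $3\tau$ suppressed edges;
- disjoint trees $T_1,\dots,T_m$ of suppressed edges that avoid $V(N_0)$, where $m\le\tau$ and the trees have at most $6\tau$ vertices in total;
- integers $k_1,\dots,k_m\in\{0,\dots,n\}$.

There are $n^{O(\tau)}$ guesses. For each one, compute numbers $y_t$ on the vertices of $T_t$ with $y_t(r)+y_t(d)=W(r,d)$ on its edges. They are unique up to adding a constant on recipients and subtracting it on donors. Call a vertex *open* if it lies neither in $V(N_0)$ nor in a tree. For open vertices, define
$$b_t(r)=\max_{d\in T_t}\bigl(W(r,d)-y_t(d)\bigr),\qquad b_t(d)=\max_{r\in T_t}\bigl(W(r,d)-y_t(r)\bigr).$$

Build a bipartite graph from the open vertices, the free edges between them, and two *hubs* for each $t$. One hub is joined to the open recipients and the other to the open donors. The edge from a hub of index $t$ to $v$ has weight $b_t(v)$, and is omitted if $b_t(v)=-\infty$.

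A *plan* is an edge set with degree $1$ at each open vertex and degree $k_t$ at both hubs of index $t$. Find a maximum-weight plan $J$, if one exists. This is a transportation problem. Let $U(J)$ consist of the market's non-open vertices and the open vertices that $J$ joins to hubs.

If $|U(J)|=2h$, compute a best allocation $M$ with $U(M)=U(J)$, if one exists. This takes one assignment problem inside $U(J)$ and one outside it. Return the best allocation found over all guesses.

Every allocation found has $s(M)=h$. It remains to show that some guess yields an optimum $M^*$ or an allocation of equal weight. The suppressed edges $N$ of $M^*$ form a best assignment on $V(N)$, so Lemma 2 applies. Guess its set $N_0$, a tight spanning tree $T_t$ of each $V(Q_t)$, and $k_t=|N_t|-|Q_t|$.

The free constant in $y_t$ does not affect the weight of any plan, since both hubs have degree $k_t$. So we may assume $y_t=y$ on $T_t$. By (b) and dual feasibility, $b_t(v)=y(v)$ for all $v\in V(N_t)\setminus V(Q_t)$. Define
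$$\operatorname{val}(J)=\text{weight of }J+w(N_0)+\sum_t\sum_{v\in V(Q_t)}y(v).$$
Let $J^*$ be the plan that uses the free edges of $M^*$ and joins $V(N_t)\setminus V(Q_t)$ to the hubs of index $t$. Then $\operatorname{val}(J^*)=w(M^*)$ and $U(J^*)=U(M^*)$.

A general plan need not correspond to an allocation. The plans one cycle away from $J^*$ do.

**Claim 1.** *If a plan $J'$ arises from $J^*$ by switching along one simple alternating cycle, then some allocation $M'$ has $s(M')=h$, $U(M')=U(J')$, and $w(M')=\operatorname{val}(J')$.*

*Proof.* Use $N_0$ and the free edges of $J'$, and treat each $t$ as follows. The cycle passes each hub at most once. So, within $V(N_t)$, at most one recipient $r$ is replaced by a newcomer $r'$, and at most one donor $d$ by a newcomer $d'$. The departing vertices are open, so they lie outside $V(Q_t)$.

If $r'$ exists, match it to a donor $d^\circ\in V(Q_t)$ attaining $b_t(r')$. This edge has weight $b_t(r')+y(d^\circ)$. If $d'$ exists, match it likewise to a recipient $r^\circ\in V(Q_t)$. What remains is $V(N_t)$ with $j$ recipients and $j$ donors removed, where $j\le2$ is the number of newcomers. By (c), it has a tight perfect matching, whose weight is the sum of $y$ over its vertices.

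For each $t$ we have used $|N_t|$ suppressed edges, and all the weights add up to $\operatorname{val}(J')$. ∎

Now let $J$ be the plan that the algorithm finds for this guess. The plans $J$ and $J^*$ have equal degrees in a bipartite graph. Orienting $J\setminus J^*$ and $J^*\setminus J$ in opposite directions therefore decomposes $J\triangle J^*$ into edge-disjoint simple alternating cycles $Z$, and
$$0\le\operatorname{val}(J)-\operatorname{val}(J^*)=\sum_Z\bigl(\operatorname{val}(J^*\triangle Z)-\operatorname{val}(J^*)\bigr).$$
By Claim 1 and the optimality of $M^*$, no term is positive. So every term is zero. Since the weight of an allocation determines $U$, Claim 1 gives $U(J^*\triangle Z)=U(M^*)$ for every $Z$.

Thus no cycle changes the number of hub edges at any open vertex, and $U(J)=U(M^*)$. The algorithm therefore finds an allocation of weight $w(M^*)$. To compute $f(h)$, run it for each of $0,\dots,\min(h,n)$. ∎

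The proof never uses the private edges. It therefore solves maximum-weight exact matching in any red–blue bipartite graph, with $\tau$ the tropical rank of the red weights alone. We do not know whether the exponent of $n$ can be made independent of $\tau$.

Next we show that no other hereditary restriction on the half-compatibility pattern can help unless the general weighted problem is easy. A class of matrices with entries in $\{1,-\infty\}$ is *hereditary* if it is closed under taking submatrices, permuting rows and columns, and padding with $-\infty$.

**Theorem 5.** *Let $\mathcal P$ be hereditary. Consider computing $f(h)$ for markets with $W\in\mathcal P$ and arbitrary weights, in binary, on the free edges. If the tropical rank is bounded on $\mathcal P$, this takes polynomial time. Otherwise, computing $f(h)$ for arbitrary markets reduces to it in polynomial time.*

*Proof.* The first part is Theorem 4. If the rank is unbounded, then $\mathcal P$ contains arbitrarily large square matrices with $1$ on the diagonal and $-\infty$ above it. Apply Ramsey's theorem to the entries below the diagonal. It shows that $\mathcal P$ contains either all *diagonal* patterns, with $-\infty$ everywhere below the diagonal, or all *triangular* patterns, with $1$ everywhere below it.

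Take any market and number its suppressed edges. Replace the $i$th one, say $rd$, by two new pairs $(r_i,d_i')$ and $(r_i',d_i)$ with private weight $0$. Add a compatible edge $rd_i'$ of weight $W(r,d)-1$, a compatible edge $r_i'd$ of weight $0$, and a suppressed edge $r_id_i$ of weight $1$. An allocation uses all three of these edges or none. So $f$ is unchanged, and the pattern is now diagonal.

For the triangular case, also add suppressed edges $r_id_j$ of weight $1$ for all $i>j$. Let $K$ exceed twice the sum of the absolute values of all weights so far. Give the private edges $r_id_i'$ and $r_i'd_i$ the weights $iK$ and $-iK$.

Each $r_i$ and each $d_j$ is matched by a private or a suppressed edge. So these new weights contribute $-K\sum(i-j)$ to an allocation, where the sum runs over its suppressed edges $r_id_j$. An allocation with an off-diagonal edge is then worse than the all-private allocation. All other allocations keep their weight, so $f$ is again unchanged. ∎

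## Caps on the Exchange Cycle Length

Many programmes allow only short cycles. In that case the tropical rank no longer controls the return curve.

**Theorem 6.** *Suppose that exchange cycles have at most three pairs and that transplants are counted. For every $m\ge2$, there is a Silver Bullet market with $6m$ pairs whose return curve does not have diminishing returns in batches of size $m-1$.*

*Proof.* For $i$ modulo $m$, take pairs $p_i,q_i,x_i,p_i',q_i',x_i'$. The compatible transplants are
$$p_i\to q_i\to x_i\to p_i,\qquad x_i'\to p_i'\to q_i',\qquad q_i\leftrightarrow p_i',\qquad q_i'\leftrightarrow p_{i+1}.$$
Give price $3/2$ to $p_i,q_i$, price $1/2$ to $p_i',q_i'$, and price $0$ to $x_i,x_i'$. The prices sum to $4m$.

Cutting an allocation $M$ at its suppressed transplants leaves compatible cycles and $s(M)$ compatible paths, each with at most three pairs. Score a cycle by its number of pairs, and a path by its number of pairs minus two. The scores sum to $w(M)-2s(M)$.

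Each piece scores at most its total price. Equality holds exactly for the two-cycles, the triangles $p_iq_ix_i$, and the paths $x_i'p_i'q_i'$. Hence $w(M)\le4m+2s(M)$.

If equality holds, then such pieces cover every pair on the ring $p_1,q_1,p_1',q_1',p_2,\dots$, and each piece covers two consecutive pairs of it. An even ring has only two perfect matchings. So $M$ uses either all the two-cycles, with $s(M)=0$, or all the triangles and paths, with $s(M)=m$. Both choices are feasible.

Therefore $f(0)=4m$, $f(m)=6m$, and $f(h)<4m+2h$ for $0<h<m$. This is (2). ∎

## Ethical Implications

A programme that values suppressants one dose at a time can stop too early and forgo transplants. Corollary 1 says how far to look when exchanges may have any length, and Theorem 6 shows that this rule should not be carried over to programmes with short cycles. Our results concern total weight only. They do not decide when it is acceptable to treat one recipient so that others can receive a kidney, although individual side-effect costs can be subtracted from the rows of $W$ without changing $\tau$.
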